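# Screening with Fewer Labels than Features

Claude

*Autonomous unpublished manuscript*

## Abstract

A screening process must find, among $m$ candidates, a shortlist with $k$ qualified ones. Existing distribution-free methods start from a trained classifier, and their guarantees are averages over random pools. We ask how many labels are needed for a near-optimal shortlist, with a guarantee for every individual pool, when no classifier is given. Training a linear classifier on $d$ features takes order $d$ labels. We show that screening takes only $\Theta(d/\log(m/k))$, for $k\ge d$ and ratios $m/k$ up to $e^{\sqrt d}$. Larger pools therefore need fewer labels, down to order $\sqrt d$. Our algorithm makes no assumption on the features and competes with any contractive linear smoother, such as least squares or kernel ridge regression, trained on the labels of the entire pool. Its guarantee on the number of qualified candidates is unconditional. Its guarantee on size requires only that the fully trained classifier would rank the top of the pool well. The matching lower bounds hold for all adaptive algorithms.

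## 1 Introduction

Trial recruitment, hiring and retrieval all begin with far more candidates than can be evaluated. The first step is to cut the pool down to a shortlist that is small but still contains enough qualified candidates.

Wang, Joachims and Gomez Rodriguez [1] gave this step distribution-free guarantees. Their Calibrated Subset Selection algorithm thresholds a given classifier so that shortlists contain $k$ qualified candidates on average over random pools. They also considered *individual* guarantees, which hold for each pool. They showed that an omniscient classifier provides these guarantees, whereas a perfectly calibrated one need not.

If pools are arbitrary, reliable information about a pool must come from evaluating some of its members. The obvious approach is to evaluate enough of them to train a classifier, which costs order $d$ labels for a model with $d$ degrees of freedom. However, screening does not require accurate predictions for typical candidates. We show that it is cheaper than prediction, and determine by how much.

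**Our Contributions.** We first prove two impossibility results. With $o(d/\log(m/k))$ labels, no algorithm does appreciably better than a random shortlist, even if qualification is a noiseless linear threshold of the features (Theorem 1). With noisy labels, accuracy $\varepsilon$ costs a further factor $\varepsilon^{-2}$ (Theorem 2).

We then attain these limits. For arbitrary features and arbitrary labels, $O(d/\log R)$ evaluations suffice to find a $1/R$ fraction of the pool that the fully trained classifier would rank near the top (Theorem 4). This yields a screening algorithm with individual guarantees (Theorem 5). When the top of the ranking is qualified, its shortlist is within a factor $1+\varepsilon$ of the omniscient one, although it has too few labels to learn the classifier. Finally, two batches of evaluations suffice when $m/k$ is polynomial in $d$ (Theorem 7).

**Further Related Work.** Risk control and conformal selection [2–4], like [1], calibrate a score that has already been trained. We count all labels, including those for training.

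Active regression [5] and selective classification [6, 7] use at least order $d$ labels in general. Below $d$ labels, Kong and Valiant [8] estimate the accuracy of the best linear predictor, but do not select candidates. Other work selects distinct items from little data by assuming sparsity [9] or an item space of small doubling dimension [10]. We know of no earlier $o(d)$ guarantee for arbitrary features and labels.

For Gaussian features, our rate is suggested by the breeder's equation: selection intensity of order $\sqrt{\log R}$ multiplies accuracy of order $\sqrt{n/d}$ [11]. The same effect of random spherical caps appears in communication complexity [12–14]. The difficulty here is to obtain it from labels alone, on pools with arbitrary geometry.

Our update combines multiplicative weights with unbiased loss estimates [15, 16] and the mass-preserving linear tilts of stochastic localization [17, 18]. The proof of Theorem 1 is in the spirit of lower bounds for Gap-Hamming [19].

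## 2 Problem Formulation

A pool consists of $m$ candidates with known features and unknown labels $y\in\{0,1\}^m$. The labels are independent with arbitrary means $\eta_i$, which includes any deterministic labeling. An algorithm evaluates candidates one at a time, and re-evaluating a candidate returns the same label. It then outputs shortlisting probabilities $\pi\in[0,1]^m$. The *size* of the shortlist is $|\pi|=\sum_i\pi_i$, and its *precision* is $\sum_i\pi_iy_i/|\pi|$.

**Definition 1.** An algorithm has an *individual guarantee* at level $\alpha$ if, for every pool and every $y$, with probability at least $1-\alpha$ over its own randomness,
$$\sum_i\pi_iy_i\ge\min\Big\{k,\sum_iy_i\Big\}.$$

This is the individual guarantee of [1], with the labels held fixed as well as the features.

To judge size, we fix a *linear smoother*. This is a matrix $L\in\mathbb R^{m\times m}$, computed from the features, with
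$$\|L\|_{\rm op}\le1,\qquad \|L\|_F^2\le d,\qquad d\ge2 .$$
Examples are least squares on $d$ features, histogram binning with $d$ bins, and kernel ridge regression with effective dimension $d$. The *fully trained classifier* is $f=Ly$, and its mean is $\bar f=L\eta$. The algorithm knows neither.

**Definition 2.** Let $\beta,\gamma\in(0,1]$. A pool is *$(\beta,\gamma,\tau)$-regular* if, for some $t$, at least $\beta m$ candidates have $\bar f_i\ge t$, and
$$\eta_i\ge\tau-(t-\bar f_i)_+/\gamma\qquad\text{for all }i .$$

This plays the role of monotonicity in [1], and we use it only to bound size. There are two main cases.

- (i) Labels are deterministic, at least $\beta m$ candidates score at least $t$, and everyone scoring above $t-\gamma$ is qualified. Then $\tau=1$, and the omniscient shortlist has size $k$.
- (ii) $\eta_i$ is a nondecreasing $(1/\gamma)$-Lipschitz function of $\bar f_i$. Then $\tau$ can be taken to be the $\lceil\beta m\rceil$-th largest $\eta_i$. A well-specified linear model has $\gamma=1$.

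For a distribution $p$ on $[m]$, write $p(\varphi)=\sum_ip_i\varphi_i$. We call $p$ *$R$-spread* if $p_i\le R/m$ for all $i$. The symbols $c,C$ denote positive absolute constants that may change between occurrences.

## 3 Impossibility of Screening with Too Few Labels

The first result concerns noiseless labels. All proofs are in Appendix A.

**Theorem 1.** *Let $d$ be odd, let the pool be $\{\pm1\}^d$, and let $L$ be least squares with an intercept. Let $y_x=\mathbb 1\{\langle w,x\rangle>0\}$, with $w$ uniform on $\{\pm1\}^d$. For every $w$, half of the pool is qualified and the pool is $(\frac1{11},\frac17,1)$-regular. Yet any algorithm that uses $n$ labels and outputs $|\pi|\ge k$ has expected precision at most*
$$\frac12+C\sqrt{\frac{(n+1)\ln(2m/k)}{d}}.$$

In particular, finding a constant fraction of the pool with nontrivial precision takes $\Omega(d)$ labels. The second result gives the cost of accuracy.

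**Theorem 2.** *Let $\varepsilon\le c$ and $2\le R\le e^{cd}$, and let $m$ be even with $CRd/\varepsilon^3\le m\le e^{c/\varepsilon^2}$. There are a pool in $\{\pm1\}^d$ and a random affine $\eta$ with the following properties.*

1. *With probability at least $0.98$, the pool is $(\frac14,1,\frac12+6\varepsilon)$-regular for least squares with an intercept.*
2. *Any algorithm that uses at most $cd/(\varepsilon^2\ln R)$ labels and outputs $|\pi|\ge m/R$ has precision below $\frac12+5\varepsilon$ with probability at least $0.9$.*

Both bounds leave room to save a factor $\log(m/k)$. Such a saving cannot follow from VC dimension alone. Take the pool $\mathbb F_2^d$ with labels $\langle w,x\rangle\bmod 2$ and uniform $w$. After $n$ evaluations, every label outside the span of the evaluated points is unbiased. The expected precision is thus at most $\frac12+2^n/k$, so $d-\log_2(m/k)-O(1)$ labels are needed.

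## 4 Screening Algorithms with Individual Guarantees

Put $K=mL$ and $\ell_i=\frac1m\sum_jK_{ij}^2$. Then
$$f_i=\frac1m\sum_jK_{ij}y_j,\qquad |f_i|\le\sqrt{\ell_i},\qquad \frac1m\sum_i\ell_i\le d .$$
One random label gives an unbiased estimate of each score, typically with variance of order $d$. Averaging $n\ll d$ such estimates cannot rank the candidates.

Instead, we multiply each candidate's weight by a factor whose mean is $1+\rho(f_i-\text{average})$ and whose variance is $O(\rho^2d)$. After $n=\lambda/\rho$ steps, the signal has tilted the weights by about $e^{\lambda f_i}$. The noise has inflated their second moment by $\exp(O(\lambda^2d/n))$, and a large pool can absorb this.

Two difficulties remain. The natural factors are negative for some candidates when $n\ll d$. Moreover, the noise can be arbitrarily correlated across candidates, so it need not average out. We correct the factors so that they are positive and conserve total weight exactly. A bounded submartingale then takes the place of concentration.

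**A One-Label Update.** Let $\nu$ be a distribution supported on candidates with $\ell_i\le\ell$, and let $\rho>0$. Define
$$\tilde K_{ij}=K_{ij}-\sum_{i'}\nu_{i'}K_{i'j},\qquad V_j=\sum_i\nu_i\tilde K_{ij}^2,\qquad P_j=\frac{1+V_j/\ell}{\sum_{j'}(1+V_{j'}/\ell)},$$
$$a_{ij}=\frac{\rho\tilde K_{ij}}{mP_j},\qquad \psi_{ij}=\Big(|a_{ij}|-\frac12\Big)_+,\qquad r_i=\sum_jP_j\psi_{ij},\qquad c_j=\sum_i\nu_i\psi_{ij}.$$
Draw $J\sim P$, evaluate candidate $J$, and set
$$F_i=1+y_Ja_{iJ}+\psi_{iJ}-r_i-c_J+\nu(r). \tag{1}$$

**Lemma 3.** *Fix $y$ and suppose that $v:=\rho^2\ell\le1/144$. For every $i$ in the support of $\nu$:*

1. *$F_i>0$, and $\nu(F)=1$ for every value of $J$;*
2. *$\mathbb EF_i=1+\rho(f_i-\nu(f))\in[\frac56,\frac76]$;*
3. *$\operatorname{Var}F_i\le36v$, and hence $\operatorname{Var}(F_i/\mathbb EF_i)\le60v$.*

**Finding the Top of an Unknown Ranking.** We repeat this update and freeze any candidate whose weight becomes large.

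> **Algorithm 1: Tilted Subset Selection.** Input: $L,d,\beta,\varepsilon,R$.
>
> 1. Set $\ell=2d/\beta$, $\lambda=2\ln(16/\beta)/\varepsilon$, $n=\lceil240\lambda^2\ell/\ln R\rceil$ and $\rho=\lambda/n$.
> 2. Set $G=\{i:\ell_i\le\ell\}$, $w_i=1/|G|$ for $i\in G$, and $Z=\emptyset$.
> 3. For $s=0,\dots,n-1$:
>    - Let $\nu_s$ be $w$ restricted to $G\setminus Z$ and normalized.
>    - Compute (1) for $\nu_s$, and set $w_i\leftarrow w_iF_i$ for $i\in G\setminus Z$.
>    - Add to $Z$ every $i$ with $w_i>R^{3/4}/m$.
>    - If $|Z|\ge m/R$, return the uniform distribution on $Z$.
> 4. Return $\frac1n\sum_s\nu_s$.

The following theorem is our main technical result. It assumes nothing about the features or the labels.

**Theorem 4.** *Let $\beta,\varepsilon\in(0,1]$ and $(2/(\beta\varepsilon))^C\le R\le e^{\sqrt d}$. Fix any $y$, and any $t$ such that at least $\beta m$ candidates have $f_i\ge t$. Algorithm 1 uses*
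$$O\!\left(\frac{d\,\ln^2(2/\beta)}{\beta\,\varepsilon^2\,\ln R}\right)$$
*labels. With probability at least $\beta/4$, its output $p$ is $R$-spread and satisfies $p\big((t-f)_+\big)\le\varepsilon$.*

One random candidate scores at least $t$ with probability about $\beta$. The theorem achieves nearly the same for a distribution spread over $m/R$ candidates. This matters because a few further labels can certify the precision of that whole distribution.

**A Near-Optimal Screening Algorithm.** We run Algorithm 1 several times and certify the best output.

> **Algorithm 2: Certified Screening.** Input: $L,d,k,\alpha,\beta,\gamma,\varepsilon$.
>
> 1. Set $R=\min\{\sqrt{m/\max(k,d)},\,e^{\sqrt d}\}$, $\varepsilon_1=\varepsilon/7$ and $T=\lceil(8/\beta)\ln(4/\alpha)\rceil$.
> 2. Run Algorithm 1 independently $T$ times with parameters $(\beta/2,\gamma\varepsilon_1,R)$. Keep the $R$-spread outputs.
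> 3. Evaluate $\lceil\ln(8T/\alpha)/(2\varepsilon_1^2)\rceil$ independent draws from each kept output. Let $p$ have the largest sample mean, and let $q$ be that mean minus $\varepsilon_1$.
> 4. If an output was kept and $q\ge kR/m$, return $\pi=kp/q$. Otherwise shortlist everyone.

**Theorem 5.** *Let $\alpha,\beta,\gamma,\varepsilon\in(0,1]$, and suppose that the value $R$ in Algorithm 2 is at least $(2/(\alpha\beta\gamma\varepsilon))^C$. The algorithm uses*
$$O\!\left(\frac{d}{\ln R}\cdot\frac{\ln^2(2/\beta)\,\ln(2/\alpha)}{\beta^2\gamma^2\varepsilon^2}\right)$$
*labels and has an individual guarantee at level $\alpha$. On every $(\beta,\gamma,\tau)$-regular pool with $\tau\ge2\varepsilon$, it satisfies $|\pi|\le k/(\tau-\varepsilon)$ with probability at least $1-\alpha$.*

Taking $\tau=1$ and combining this with Theorem 1 determines the label complexity of near-optimal screening.

**Corollary 6.** *Fix $\beta\le\frac1{11}$ and $\gamma\le\frac17$. Consider algorithms that have an individual guarantee at level $0.1$ and, on $(\beta,\gamma,1)$-regular pools, achieve $|\pi|\le\frac54k$ with probability at least $0.9$. Let the ratio $m/k$ lie between a sufficiently large constant and $e^{\sqrt d}$. Over smoothers and pools with this ratio and $k\ge d$, the optimal worst-case number of labels is*
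$$\Theta\!\left(\frac{d}{\log(m/k)}\right).$$

Theorem 2 shows that the factor $\varepsilon^{-2}$ is also optimal wherever both theorems apply. Theorem 5 covers $k<d$ too. If $\tau=1$ and $d/\ln R\ll k\ll d$, the labels and the shortlist together cost $(1+O(\varepsilon))k=o(d)$ evaluations.

## 5 Reducing the Adaptivity of Screening

Sequential evaluation can be slow. For moderately large pools, the labels can instead be requested in advance.

Let $\ell$ and $G$ be as in Algorithm 1, and keep $\nu$ uniform on $G$. Draw $n$ independent copies of (1), and let $W_i$ be the product of the factors of candidate $i$. Return
$$p_i=\frac Rm\min\{1,W_i/\theta\},\qquad i\in G, \tag{2}$$
where $\theta$ is the largest value for which these numbers sum to one.

**Theorem 7.** *Let $\beta,\varepsilon\in(0,1]$ and $R\ge(64/\beta)^2$, and let $y,t$ be as in Theorem 4. For suitable $\rho$ and*
$$n=O\!\left(\frac{d\,\ln^2(2/\beta)}{\beta\,\varepsilon^2\,\ln\min\{R,d\}}\right),$$
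*the distribution (2) is $R$-spread, and $p((t-f)_+)\le\varepsilon$ with probability at least $3/4$.*

Using this procedure in Algorithm 2 gives Theorem 5 with two batches of evaluations and with $\ln\min\{R,d\}$ in place of $\ln R$.

## 6 Conclusions

Near-optimal screening with individual guarantees does not require learning a classifier. Surplus candidates substitute for labels, at the rate $n\log(m/k)\asymp d$.

The results have limits. The labels must come from the pool being screened. With noisy labels, the benchmark is a fixed upper quantile of the pool, which matches the omniscient shortlist only when the qualification probabilities level off at the top. The constants are large, and we do not claim optimal dependence on $\alpha$, $\beta$ or $\gamma$. We also leave open whether the same rate holds beyond $m/k=e^{\sqrt d}$, and whether one can compete with nonlinear fits such as logistic regression on arbitrary pools.

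## References

1. L. Wang, T. Joachims, M. Gomez Rodriguez. Improving screening processes via calibrated subset selection. ICML, 2022.
2. S. Bates, A. Angelopoulos, L. Lei, J. Malik, M. Jordan. Distribution-free, risk-controlling prediction sets. JACM, 2021.
3. Y. Jin, E. Candès. Selection by prediction with conformal p-values. JMLR, 2023.
4. Y. Lee, E. Tchetgen Tchetgen, E. Dobriban. Batch predictive inference. arXiv:2409.13990.
5. X. Chen, E. Price. Active regression via linear-sample sparsification. COLT, 2019.
6. R. El-Yaniv, Y. Wiener. On the foundations of noise-free selective classification. JMLR, 2010.
7. J. Huang, B. Juba. Distribution-specific agnostic conditional classification with halfspaces. arXiv:2502.00172.
8. W. Kong, G. Valiant. Estimating learnability in the sublinear data regime. NeurIPS, 2018.
9. A. Jain et al. Sparse linear bandits with blocking constraints. arXiv:2410.20041.
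10. G. Bresler, D. Shah, L. Voloch. Collaborative filtering with low regret. SIGMETRICS, 2016.
11. H. Daetwyler, B. Villanueva, J. Woolliams. Accuracy of predicting the genetic risk of disease using a genome-wide approach. PLoS ONE, 2008.
12. R. Raz. Exponential separation of quantum and classical communication complexity. STOC, 1999.
13. S. Lovett. Communication is bounded by root of rank. STOC, 2014.
14. T. Rothvoß. A direct proof for Lovett's bound on the communication complexity of low rank matrices. arXiv:1409.6366.
15. N. Cesa-Bianchi, Y. Mansour, G. Stoltz. Improved second-order bounds for prediction with expert advice. Machine Learning, 2007.
16. V. Dani, T. Hayes, S. Kakade. The price of bandit information for online optimization. NIPS, 2007.
17. R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. GAFA, 2013.
18. Y. Chen, R. Eldan. Localization schemes: a framework for proving mixing bounds for Markov chains. FOCS, 2022.
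19. A. Chakrabarti, O. Regev. An optimal lower bound on the communication complexity of Gap-Hamming-Distance. SIAM J. Comput., 2012.
20. R. O'Donnell. *Analysis of Boolean Functions*. Cambridge, 2014.
21. V. Petrov. *Sums of Independent Random Variables*. Springer, 1975.
22. H. Brascamp, E. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. J. Funct. Anal., 1976.

## A Proofs

### A.1 Proof of Theorem 1

**Regularity.** Let $\xi=\langle w,x\rangle/\sqrt d$ for uniform $x$. By symmetry, $\bar f=\frac12+\frac12(\mathbb E|\xi|)\,\xi$. Since $\mathbb E\xi^2=1$ and $\mathbb E\xi^4\le3$, Hölder's inequality gives $\mathbb E|\xi|\ge1/\sqrt3$. The Paley–Zygmund inequality gives $\Pr(\xi\ge\frac12)\ge\frac3{32}$. Thus at least $m/11$ candidates have $\bar f\ge t:=\frac12+\frac17$. Every unqualified candidate has $\bar f<\frac12$, which proves regularity.

**A bound for product distributions.** Let $W,X$ be independent on the cube. Suppose that their densities with respect to the uniform law satisfy $\mu\le e^a$ and $g\le e^b$, where $a,b\ge2$. We claim that
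$$\Pr(\langle W,X\rangle>0)\le\tfrac12+C\sqrt{ab/d}. \tag{3}$$

Hypercontractivity [20, Theorem 9.21] states that $\|h\|_a\le(a-1)^{l/2}\|h\|_2$ for $h$ of degree at most $l$. Let $\mu^{=l}$ be the Fourier part of $\mu$ of degree $l$. Since $\|\mu\|_{a/(a-1)}\le e$,
$$\|\mu^{=l}\|_2^2=\langle\mu,\mu^{=l}\rangle\le e\,a^{l/2}\|\mu^{=l}\|_2 .$$
Hence $\|\mu^{=l}\|_2\le e\,a^{l/2}$, and likewise $\|g^{=l}\|_2\le e\,b^{l/2}$.

The characteristic function of $\langle W,X\rangle/\sqrt d$ is
$$\phi(u)=\cos^d(u/\sqrt d)\sum_{l=0}^d\big(i\tan(u/\sqrt d)\big)^l\langle\mu^{=l},g^{=l}\rangle .$$
Let $u_0=\frac14\sqrt{d/(ab)}$ and $|u|\le u_0$. The term of order $l\ge1$ in the sum has modulus at most $e^2(|u|/2u_0)^l$. Also,
$$0\le e^{-u^2/2}-\cos^d(u/\sqrt d)\le u^4e^{-u^2/2}/d .$$
Therefore $|\phi(u)-e^{-u^2/2}|\le Ce^{-u^2/2}(|u|/u_0+u^4/d)$.

Esseen's inequality [21, Chapter V] bounds the Kolmogorov distance to the standard normal law by
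$$C\int_{-u_0}^{u_0}\frac{|\phi(u)-e^{-u^2/2}|}{|u|}\,du+\frac C{u_0}.$$
This is at most $C/u_0$, which proves (3).

**Conclusion.** Fix the algorithm's random bits. Its transcripts partition the values of $w$ into at most $2^n$ cells. Given a cell, $w$ is uniform on it and $\pi$ is fixed. Apply (3) with $X\sim\pi/|\pi|$, $a=2+\ln(1/\Pr(\text{cell}))$ and $b=2+\ln(m/k)$. Since $\mathbb Ea\le2+n\ln2$, Jensen's inequality finishes the proof. ∎

### A.2 Proof of Theorem 2

**The pool.** Take $m/2$ independent uniform sign vectors and their negatives. Let $k_0=\lfloor m/R\rfloor\ge d$. For a fixed $k_0$-subset and unit vector $u$, the subset's average of $\langle u,x_i\rangle$ exceeds $z$ with probability at most $e^{-k_0z^2/2}$. There are at most $(2eR)^{k_0}$ subsets, and the sphere has a $\frac12$-net of size $5^d$. Every $R$-spread distribution is a mixture of uniform distributions on such subsets. By a union bound, we can fix a pool for which
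$$\|\bar x_p\|^2\le C\ln R\quad\text{for all $R$-spread }p,\qquad\text{where }\bar x_p=\sum_ip_ix_i. \tag{4}$$

**The labels.** Let $\theta=600\varepsilon$ and $\eta_i=\frac12+\theta\langle w,x_i\rangle$. Draw $w\sim N(0,I/d)$ conditioned on $\eta\in[\frac14,\frac34]^m$. This convex symmetric event has probability at least $1-me^{-1/(32\theta^2)}\ge0.99$.

Before conditioning, $\Pr(|\langle w,x_i\rangle|<0.01)\le0.008$ for each $i$. By Markov's inequality and the symmetry of the pool, with conditional probability at least $0.98$ a quarter of the candidates have $\eta_i\ge\frac12+6\varepsilon$. Since $\bar f=\eta$, this proves part 1.

**The posterior.** The Brascamp–Lieb inequality [22] implies that a density proportional to $e^{-d\|w\|^2/2}$ times a log-concave function has covariance at most $I/d$. Every posterior of $w$ has this form.

Suppose that the current posterior covariance is $\Sigma$, and that the next new candidate $x$ is qualified with predictive probability $q\in[\frac14,\frac34]$. Its label $y$ changes the posterior mean by $\theta\Sigma x\,(y-q)/(q(1-q))$. The expected squared norm of this change is at most $16\theta^2/(3d)$. The posterior mean is a martingale started at zero. Hence, for $p=\pi/|\pi|$, (4) gives
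$$\mathbb E\langle w,\bar x_p\rangle^2\le C(n\theta^2+1)\frac{\ln R}{d}.$$
For small enough $c$, it follows that $\langle w,\bar x_p\rangle<1/200$ with probability at least $0.95$. In that case $p(\eta)<\frac12+3\varepsilon$.

The evaluated candidates have $p$-mass at most $nR/m\le\varepsilon$. Given $w$ and the transcript, the other labels are independent. Their contribution to $p(y-\eta)$ has mean zero and variance at most $R/(4m)$, so it exceeds $\varepsilon$ with probability at most $0.05$. This proves part 2. ∎

### A.3 Proof of Lemma 3

We have $\frac1m\sum_jV_j\le\ell$, so $mP_j\ge(1+V_j/\ell)/2$. The triangle inequality gives $\frac1m\sum_j\tilde K_{ij}^2\le4\ell$. Consequently,
$$\sum_jP_ja_{ij}^2\le8v,\qquad \sum_i\nu_ia_{ij}^2\le\frac{4\rho^2V_j}{(1+V_j/\ell)^2}\le v .$$
Since $\psi_{ij}\le\min\{|a_{ij}|,a_{ij}^2/2\}$, we obtain
$$0\le r_i\le4v,\qquad 0\le c_j\le v/2 . \tag{5}$$

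For part 1, we have $y_Ja_{iJ}+\psi_{iJ}\ge-\frac12$, so $F_i\ge\frac12-\frac92v>0$. Averaging (1) over $\nu$ gives $1$, because $\sum_i\nu_ia_{iJ}=0$.

For part 2, note that $\mathbb E\psi_{iJ}=r_i$, $\mathbb Ec_J=\nu(r)$ and $\mathbb E[y_Ja_{iJ}]=\rho(f_i-\nu(f))$. The last quantity has absolute value at most $2\sqrt v\le\frac16$.

For part 3, the random part of $F_i$ is $y_Ja_{iJ}+\psi_{iJ}-c_J$. Its $L^2$ norm is at most $2\sqrt{8v}+v/2\le6\sqrt v$. ∎

### A.4 Proof of Theorem 4

The choice of $n$ gives $nv=\lambda^2\ell/n\le(\ln R)/240$. Since $n\ge d/\ln R\ge\ln R$, Lemma 3 applies.

Put $\delta=\beta/16$ and $H=\{i\in G:f_i\ge t\}$. By Markov's inequality, $G$ omits at most $\beta m/2$ candidates, so $|H|\ge\beta m/2$. The initial weights are at most $2/m$. By Lemma 3, the weights on $G$, including the frozen ones, always sum to one.

After $s$ steps, let $Z_s$ be the frozen set, $\varphi_s$ its total weight, and $h_s$ the weight of $H\setminus Z_s$. Define
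$$S_s=\nu_s\big((t-f)_+\big),\qquad D_s=\prod_{s'<s}(1+\rho S_{s'}).$$
Since $H$ is nonempty, $t-f_i\le2\sqrt\ell$ on $G$, and so $\rho S_s\le\frac16$. Let $\sigma$ be the first $s$ at which at least one of the following holds:
$$|Z_s|\ge m/R,\qquad \varphi_s\ge\delta,\qquad D_s\ge1/\delta,\qquad s=n .$$

**Step 1: a bounded submartingale.** Condition on the past at a time $s<\sigma$. Before any new freezing, the expected change in $h_s$ is
$$\rho(1-\varphi_s)\sum_{i\in H}\sum_{j\notin H}\nu_s(i)\nu_s(j)(f_i-f_j)\ \ge\ \rho\,h_sS_s .$$
Here the pairs with both indices in $H$ have cancelled. Define $N_s=h_s/D_s+\varphi_s$. Freezing cannot decrease this quantity, since $D_{s+1}\ge1$. Thus $N_{s\wedge\sigma}$ is a submartingale in $[0,1]$, and
$$\mathbb EN_\sigma\ge N_0\ge\beta/2 . \tag{6}$$

**Step 2: a small frozen set has little weight.** Let $B=\delta R^{1/4}/2$, which is at least $3$. If $F_i>B$, then $F_i-\mathbb EF_i\ge F_i/2$. Hence, conditionally on the past,
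$$\mathbb E[F_i\mathbb 1\{F_i>B\}]\le4\operatorname{Var}(F_i)/B\le144v/B .$$
Let $X$ be the sum of $w_iF_i\mathbb 1\{F_i>B\}$ over all steps and all updated candidates, where $w_i$ is the weight before the update. Then $\mathbb EX\le144nv/B$.

Each frozen weight is either counted in $X$ or at most $BR^{3/4}/m$. So $|Z_\sigma|<m/R$ implies $\varphi_\sigma\le\delta/2+X$. By the lower bound on $R$,
$$\Pr\big(|Z_\sigma|<m/R,\ \varphi_\sigma\ge\delta\big)\le\frac{3\ln R}{\delta^2R^{1/4}}\le\delta . \tag{7}$$

Consider the disjoint events
$$E_1=\{|Z_\sigma|\ge m/R\},\qquad E_2=\{|Z_\sigma|<m/R,\ \varphi_\sigma<\delta,\ D_\sigma<1/\delta\}.$$
Outside $E_1$, $E_2$ and the event in (7), we have $\varphi_\sigma<\delta$ and $D_\sigma\ge1/\delta$, so $N_\sigma\le2\delta$. Therefore (6) gives
$$\Pr(E_1\cup E_2)\ge\beta/2-3\delta . \tag{8}$$

**Step 3: the output on $E_2$.** Here $\sigma=n$, and the algorithm returns the time average. Each $\nu_s(i)$ is at most $R^{3/4}/((1-\delta)m)\le R/m$, so the output is $R$-spread. Using $x\le2\ln(1+x)$ on $[0,1]$,
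$$p\big((t-f)_+\big)=\frac1n\sum_{s<n}S_s\le\frac{2\ln D_n}{n\rho}\le\frac{2\ln(1/\delta)}{\lambda}=\varepsilon .$$

**Step 4: the output on $E_1$.** Here the algorithm returns the uniform distribution on $Z_\sigma$, which is $R$-spread. Let $U_s(i)$ be the product of the factors applied to $i$ before time $s$, each divided by its conditional mean. By Lemma 3, $U_s(i)^2/(1+60v)^s$ is a supermartingale. Hence
$$\mathbb EU_\sigma(i)^2\le e^{60nv}\le R^{1/4}.$$

For $i\in G\setminus H$, we have $f_i-\nu_s(f)\le t-\nu_s(f)\le S_s$. The weight of $i$ at time $\sigma$ is therefore at most $(2/m)U_\sigma(i)D_\sigma$. Since $D_\sigma\le2/\delta$, membership in $Z_\sigma$ forces $U_\sigma(i)\ge\delta R^{3/4}/4$. Thus
$$\Pr(i\in Z_\sigma)\le16\,\delta^{-2}R^{-5/4}.$$

Because $\|L\|_{\rm op}\le1$, we have $\frac1m\sum_if_i^2\le1$. This gives $t\le\beta^{-1/2}$ and $\frac1m\sum_i(t-f_i)_+\le2/\beta$. It follows that
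$$\mathbb E\big[\mathbb 1_{E_1}\,p((t-f)_+)\big]\le\frac Rm\sum_{i\in G\setminus H}(t-f_i)\Pr(i\in Z_\sigma)\le\frac{32}{\beta\delta^2R^{1/4}}\le\varepsilon\delta .$$
So the probability that $E_1$ occurs with $p((t-f)_+)>\varepsilon$ is at most $\delta$. By (8), the algorithm succeeds with probability at least $\beta/2-4\delta=\beta/4$. ∎

### A.5 Proof of Theorem 5

**Individual guarantee.** Condition on $y$ and on all runs of Algorithm 1. By Hoeffding's inequality, with probability at least $1-\alpha/4$ every sample mean is within $\varepsilon_1$ of its true precision. On this event $q\le p(y)$, so $\pi=kp/q$ gives $\sum_i\pi_iy_i\ge k$. The test $q\ge kR/m$ ensures $\pi_i\le1$. Shortlisting everyone satisfies the guarantee trivially.

**Size.** Put $\varepsilon'=\gamma\varepsilon_1$, and note that $m/R\ge R\max(k,d)$. We use three further events, each of which fails with probability at most $\alpha/4$.

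First, independence of the labels gives $\mathbb E\|f-\bar f\|_2^2\le d/4$. By Markov's inequality, we may assume that
$$\|f-\bar f\|_2^2\le d/\alpha\le\varepsilon'^2m/R .$$
Then $p(|f-\bar f|)\le\varepsilon'$ for every $R$-spread $p$. Also, at most $m/R\le\beta m/2$ candidates have $|f_i-\bar f_i|>\varepsilon'$. So at least $\beta m/2$ have $f_i\ge t-\varepsilon'$.

Second, given such a $y$, Theorem 4 shows that all runs fail with probability at most $(1-\beta/8)^T\le\alpha/4$. A successful run has $p((t-\varepsilon'-f)_+)\le\varepsilon'$, and hence $p((t-\bar f)_+)\le3\varepsilon'$. By regularity, $p(\eta)\ge\tau-3\varepsilon_1$.

Third, condition on the transcript of any single run with an $R$-spread output. Its $n$ evaluated candidates have mass at most $nR/m\le n/(Rd)\le\varepsilon_1$. The remaining labels are independent with means $\eta_i$, and $\sum_ip_i^2\le R/m$. Thus $p(y)\ge p(\eta)-2\varepsilon_1$ except with probability $\exp(-2\varepsilon_1^2m/R)\le\alpha/(4T)$. We take a union bound over the runs.

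On these events some kept output has precision at least $\tau-5\varepsilon_1$. With accurate sample means,
$$q\ge\tau-7\varepsilon_1=\tau-\varepsilon\ge1/R\ge kR/m .$$
Hence $|\pi|=k/q\le k/(\tau-\varepsilon)$.

**Labels.** Certifying one output costs $O(\ln(8T/\alpha)/\varepsilon^2)$ labels. This is dominated by the cost of one run, since $\ln(8T/\alpha)=O(\ln R)$ and $\ln R\le d/\ln R$. Multiplying the bound of Theorem 4 by $T$ gives the claim. ∎

### A.6 Proof of Corollary 6

The upper bound is Theorem 5 with $\tau=1$, $\varepsilon=\frac15$ and $\alpha=0.1$.

For the lower bound, use the pool of Theorem 1 in the largest odd dimension below $d$, with $k$ chosen to give the required ratio. Then $d\le k\le m/2$. With probability at least $0.8$, the shortlist has at least $k$ qualified candidates and size at most $\frac54k$, so its precision is at least $0.8$. Replace any output of size below $k$ by the whole pool. The expected precision is then at least $0.64$, and Theorem 1 gives $n=\Omega(d/\log(m/k))$. ∎

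### A.7 Proof of Theorem 7

Take $\lambda=\ln(41/\beta)/\varepsilon$ and $\rho=2\lambda/n$. Let $n$ be the smallest integer for which
$$b:=60nv=\frac{240\lambda^2\ell}{n}\le\frac{\ln\min\{R,d\}}{300}.$$
Lemma 3 applies. The value $\theta$ exists because all $W_i$ are positive and $|G|\ge m/2\ge m/R$. The output is $R$-spread by construction. Define $H$ as in Appendix A.4, and put
$$\mu_i=\mathbb EF_i,\qquad U_i=W_i/\mu_i^n,\qquad \Gamma_{ii'}=\operatorname{Cov}(F_i/\mu_i,\,F_{i'}/\mu_{i'}).$$

**Step 1: the noise averages out over $H$.** For $h\in\mathbb R^G$, write $\tilde h=h-\nu(h)$. Up to an additive constant,
$$\nu(hF)=y_J\sum_i\nu_i\tilde h_ia_{iJ}+\sum_i\nu_i\tilde h_i\psi_{iJ}.$$
The first term has second moment at most $2\rho^2m\|L^\top(\nu_i\tilde h_i)_i\|_2^2\le4\rho^2\nu(h^2)$. By Cauchy–Schwarz and (5), the second has second moment at most
$$\mathbb E\Big[c_J\sum_i\nu_i\tilde h_i^2\psi_{iJ}\Big]\le2v^2\nu(h^2).$$
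So $\Gamma$ is a positive semidefinite kernel on $L^2(\nu)$ with operator norm at most $12(\rho^2+v^2)$ and diagonal at most $60v$.

The squared Hilbert–Schmidt norm of its restriction to $H$ is at most its operator norm times its trace. We have $\nu(H)\ge\beta/2$ and $v=(nv)^2/((n\rho)^2\ell)\le(nv)^2/\ell$. Therefore
$$\frac{n^2}{|H|^2}\sum_{i,i'\in H}\Gamma_{ii'}^2\le\frac{12n(\rho^2+v^2)\,b}{\nu(H)}\le\frac{b^2+b^4}{d}.$$
Now $\mathbb E[U_iU_{i'}]-1=(1+\Gamma_{ii'})^n-1\le n|\Gamma_{ii'}|e^b$. Thus the average of $U$ over $H$ has mean $1$ and variance at most $be^{2b}/\sqrt d\le1/200$. It is at least $\frac34$ except with probability $0.08$.

**Step 2: a lower bound on $\theta$.** Let $M=\beta R/4$, so that $M\ge16e^b$. Then $\mathbb E(U_i-M)_+\le\mathbb EU_i^2/(4M)\le1/64$. The average of $(U_i-M)_+$ over $H$ is therefore at most $\frac14$ except with probability $\frac1{16}$.

Let $\mu_*=\min_{i\in H}\mu_i$. When both bounds hold,
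$$\sum_{i\in G}\min\Big\{1,\frac{W_i}{M\mu_*^n}\Big\}\ge\frac1M\sum_{i\in H}\min\{M,U_i\}\ge\frac{|H|}{2M}\ge\frac mR .$$
Hence $\theta\ge M\mu_*^n$, and $p_i\le4W_i/(\beta m\mu_*^n)$ for all $i\in G$.

**Step 3: low scores receive little mass.** If $i\in G$ and $f_i<t$, then
$$\mathbb EW_i/\mu_*^n=(\mu_i/\mu_*)^n\le e^{-\lambda(t-f_i)}.$$
By Markov's inequality, except with probability $0.1$,
$$\sum_{i\in G\setminus H}\frac{4W_i}{\beta m\mu_*^n}\,e^{\lambda(t-f_i)}\le\frac{40}{\beta}.$$
The three failure probabilities sum to less than $\frac14$. Outside them, $p(e^{\lambda(t-f)_+})\le41/\beta$. Jensen's inequality then gives $p((t-f)_+)\le\ln(41/\beta)/\lambda=\varepsilon$. ∎
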